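\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bkt}[1]{\llbracket #1\rrbracket}
\newcommand{\laser}{\textsf{LASER}}

\title{A short proof of local adaptivity for LASER}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \laser{} estimator of Chatterjee, Goswami and Mukherjee fits a polynomial
on the largest window around a point on which no split reduces the residual sum
of squares by much. They proved that, with one global tuning parameter, it
adapts to the local H\"older exponent and coefficient of the regression function
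at all design points at once. We give a short, self-contained proof of this
theorem in full, with explicit constants. After subtracting a Taylor polynomial
from the data, we measure the fitted polynomial in $\ell_2$-norm on one
deterministic window, where the selection rule bounds it directly. The bias, the
variance and the signal discrepancy of the selected window never need to be
estimated. The only other ingredients are a union bound and the vanishing of
finite differences of a polynomial.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Local adaptivity of \laser{}}
Consider the problem of recovering a function $f:[0,1]\to\R$ from observations
\begin{equation}\label{eq:model}
y_i=\theta^*_i+\epsilon_i,\qquad \theta_i^*=f(\tfrac in),\qquad 1\le i\le n.
\end{equation}
The errors are independent, centered and of sub-Gaussian norm at most
$\sigma>0$, that is,\footnote{In \cite{CGM} this condition is printed with $1$ in
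place of $2$, which would force the errors to vanish. We use the usual
normalization, which is the weaker assumption.}
\begin{equation}\label{eq:subg}
\E\exp(\epsilon_i^2/\sigma^2)\le 2,\qquad 1\le i\le n.
\end{equation}
An estimator is called \emph{locally adaptive} if its error at each point is
governed by the unknown smoothness of $f$ near that point. Chatterjee, Goswami
and Mukherjee \cite{CGM} derived a bandwidth selector for local polynomial
regression from the optimality conditions of $\ell_0$-penalized least squares.
They named the resulting estimator \laser{}, and their main theorem
(Theorem~\ref{thm:main} below) says that it is locally adaptive. The purpose of
this article is to prove that theorem more simply.

\subsection{From the selection rule to an error bound}
Here is the idea. Fix a design point and let $J$ be a deterministic window around
it on which the Taylor remainder of $f$ has $\ell_2$-norm of order at most
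$\sigma\sqrt{\log n}$. Subtracting the Taylor polynomial from the data changes
neither the selected window nor the estimation error. Once this is done,
\emph{every least squares fit that the rule computes inside $J$ is small}: its
$\ell_2$-norm is of order at most $\sigma\sqrt{\log n}$.

We use this one fact twice. First, no split of $J$ gains much, so $J$ is
admissible and lies inside the selected window $\hat I$. Second, splitting $J$
off from $\hat I$ does not gain much, so on $J$ the final fit is close to the fit
computed from $J$ alone, and is therefore small too. A polynomial whose
$\ell_2$-norm on $J$ is $O(\sigma\sqrt{\log n})$ has size
$O(\sigma\sqrt{\log n/|J|})$ at each point of $J$. At the chosen point this value
is the estimation error.

\subsection{Our contributions vis-\`a-vis earlier work}
The only earlier proof of Theorem~\ref{thm:main} that we know is the one in
\cite[Section~3]{CGM}. It separates the error on the random window into a bias
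and a noise term, and establishes a two-sided ``bandwidth selection equation''
for the discrepancy of the signal. One side yields a lower bound on the bandwidth
and so controls the noise term. The other side controls the bias, after a second
decomposition. Our proof is simpler in the following respects.
\begin{itemize}
\item The two decompositions, the bandwidth selection equation, the separate
bias and variance bounds and the $\ell_\infty$-operator bound for projections
are all replaced by Proposition~\ref{prop:oracle}, which takes a few lines to
prove.
\item One event controls the noise, instead of two maximal inequalities, and the
Hanson--Wright inequality is not used.
\item The bounds on projection matrices and discrete orthogonal polynomials that
\cite{CGM} imports from \cite{Cha} are not used. The one polynomial inequality we
need is proved directly.
\end{itemize}

Several ingredients are borrowed. Showing that an ideal window is admissible and
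then comparing the selected fit with it is the principle of Lepski \cite{Lep}.
Versions for local polynomials are due to Goldenshluger and Nemirovski \cite{GN},
Spokoiny \cite{Spo} and Ga\"iffas \cite{Gai}. The last of these is close to our
viewpoint, as its rule compares fits on nested windows through inner products on
the smaller one. Invariance under subtraction of polynomials is used in
\cite{CGM}, and so is the inequality behind \eqref{eq:compare}. There it is
applied to the signal to bound one part of the bias, whereas we apply it to the
data to bound the whole error. The auxiliary Gaussian vector in
Lemma~\ref{lem:noise} is a standard device, used for instance by Hsu, Kakade and
Zhang \cite{HKZ}. Lemma~\ref{lem:poly} is a known inequality of Nikolskii type
(see \cite[\S3.1]{CGM}). We prove it by averaging a finite difference over its
step, a technique familiar from approximation theory \cite{DL} and from the
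self-correction of polynomials \cite{GLRSW}. Finally, Xu, Cai and Tan \cite{XCT}
recently proved local adaptivity for a related but different estimator, greedy
CART, under an additional impurity decrease condition.

\subsection{Outline}
Section~\ref{sec:results} recalls the estimator and states the theorem.
Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:remarks}
records two variants to which the same argument applies.

\subsection{Notation and conventions}
We write $\bkt{a,b}=\{a,\dots,b\}$ and $[n]=\bkt{1,n}$. An \emph{interval} of
$[n]$ is a possibly empty set of consecutive integers in $[n]$. All vectors lie
in $\R^n$, with Euclidean norm $\|\cdot\|$. For $A\subset[n]$, the vector $v_A$
agrees with $v$ on $A$ and vanishes elsewhere.

An integer $r\ge0$ is fixed throughout. A \emph{polynomial vector} is a vector
$\pi=(p(j/n))_{j\in[n]}$ with $p$ a polynomial of degree at most $r$. Let $S_A$
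be the space of all $\pi_A$ with $\pi$ a polynomial vector, and let $\Pi_A$ be
the orthogonal projection onto $S_A$. Thus $\Pi_A$ has rank at most $r+1$,
$\Pi_Av=\Pi_Av_A$ for every $v$, and $\Pi_A\pi=\pi_A$ for every polynomial vector
$\pi$. We abbreviate
\[
\tau=\sigma\sqrt{\log n},\qquad \kappa_r=2^{r+1}\sqrt{2r+2}.
\]

\section{Description of the estimator and the risk bound}\label{sec:results}

\subsection{The method}
For intervals $K\subset I$ of $[n]$, fitting polynomials to $v$ separately on $K$
and $I\setminus K$, rather than on $I$, lowers the residual sum of squares by
\begin{align}
Q(v;K,I)&=\|\Pi_Kv\|^2+\|\Pi_{I\setminus K}v\|^2-\|\Pi_Iv\|^2\label{eq:Q1}\\
&=\|\Pi_Kv+\Pi_{I\setminus K}v-\Pi_Iv\|^2.\label{eq:Q2}
\end{align}
The two expressions agree by Pythagoras' theorem, because $S_I$ is contained in
the orthogonal sum $S_K\oplus S_{I\setminus K}$. The \emph{local discrepancy} of
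$v$ on $I$ is
\[
T_v(I)=\max_K\sqrt{Q(v;K,I)},
\]
where $K$ runs over the sub-intervals of $I$. The choices $K=\emptyset$ and $K=I$
contribute zero.

Fix $\lambda>0$. For $i\in[n]$ and $h\in\bkt{0,n-1}$, put
$\bkt{i\pm h}=\bkt{i-h,i+h}\cap[n]$. This window has at least $h+1$ and at most
$2h+1$ points. Call $h$ \emph{good} at $i$ if $T_y(\bkt{i\pm h})\le\lambda$; note
that $h=0$ is always good. With $\hat h_i$ the largest good bandwidth at $i$, the
\laser{} estimate is
\[
\hat f(\tfrac in)=\big(\Pi_{\bkt{i\pm\hat h_i}}\,y\big)_i .
\]

\subsection{The pointwise risk bound}

\begin{definition}[H\"older space]
Let $\mathbf I\subset[0,1]$ be a real interval, $r_0\ge0$ an integer and
$\alpha_0\in[0,1]$. We write $f\in C^{r_0,\alpha_0}(\mathbf I)$ if $f$ has $r_0$
continuous derivatives on $\mathbf I$ and
\[
|f|_{\mathbf I;r_0,\alpha_0}=\sup_{x\ne x'\in\mathbf I}
\frac{|f^{(r_0)}(x)-f^{(r_0)}(x')|}{|x-x'|^{\alpha_0}}<\infty .
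\]
We write $f\in C^{r_0,\infty}(\mathbf I)$ if $f$ is a polynomial of degree at
most $r_0$ on $\mathbf I$, and then put $|f|_{\mathbf I;r_0,\infty}=0$.
\end{definition}

Let $[x\pm s]=[x-s,x+s]\cap[0,1]$.

\begin{theorem}[Local adaptivity, \cite{CGM}]\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:subg}. Let $n^4\ge2^{r+1}$ and
$\lambda=15\sigma\sqrt{\log n}$. With probability at least $1-n^{-2}$, the
following holds simultaneously for all $i_0\in[n]$, $s_0\in(0,1)$,
$r_0\in\bkt{0,r}$ and $\alpha_0\in[0,1]\cup\{\infty\}$ such that
$f\in C^{r_0,\alpha_0}([\frac{i_0}n\pm s_0])$. Writing $\alpha=r_0+\alpha_0$ and
$L=|f|_{[\frac{i_0}n\pm s_0];r_0,\alpha_0}$,
\begin{equation}\label{eq:main}
\big|\hat f(\tfrac{i_0}n)-f(\tfrac{i_0}n)\big|\le 25\kappa_r\Big(
\sigma^{\frac{2\alpha}{2\alpha+1}}L^{\frac1{2\alpha+1}}
\big(\tfrac{\log n}{n}\big)^{\frac{\alpha}{2\alpha+1}}
+\sigma\big(\tfrac{\log n}{ns_0}\big)^{\frac12}\Big),
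\end{equation}
where the first term is read as zero if $L=0$.
\end{theorem}

Two comments on the statement are in order.
\begin{itemize}
\item This is the main theorem of \cite{CGM} with its constants made explicit. As
there, the constant in $\lambda$ is absolute, while the constant in
\eqref{eq:main} and the minimal sample size depend only on $r$. We have not tried
to optimize them.
\item Boundary points, windows with fewer than $r+1$ points and the cases
$\alpha=0$ and $\alpha=\infty$ are all included. Nothing is assumed about $f$
outside $[\frac{i_0}n\pm s_0]$.
\end{itemize}

\section{Proof of the main result}\label{sec:proof}
There are two stages, of which only the first involves probability. Throughout,
$n^4\ge2^{r+1}$ (so $n\ge2$) and $\lambda=15\tau$.

\medskip
\noindent\textbf{Stage 1: The noise event.} Let $\mathcal A$ be the family of
sets $I\setminus K$, where $I$ and $K$ are intervals of $[n]$. It contains every
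interval. Since there are $\binom{n+1}2+1\le n^2$ intervals,
$|\mathcal A|\le n^4$.

\begin{lemma}\label{lem:noise}
The event
$\mathcal E=\{\|\Pi_A\epsilon\|\le8\tau\text{ for all }A\in\mathcal A\}$ has
probability at least $1-n^{-2}$.
\end{lemma}

\begin{proof}
By scaling, take $\sigma=1$. We recall why $\E e^{t\epsilon_j}\le e^{t^2}$ for
all real $t$ (cf.\ \cite[Proposition~2.5.2]{Ver}). If $|t|\le1$, then
$e^x\le x+e^{x^2}$, Jensen's inequality and \eqref{eq:subg} bound this
expectation by $2^{t^2}$. If $|t|>1$, then $t\epsilon_j\le(t^2+\epsilon_j^2)/2$
bounds it by $\sqrt2\,e^{t^2/2}\le e^{t^2}$.

Let $g$ be a standard Gaussian vector independent of $\epsilon$. Integrating
$e^{\langle\Pi_Ag,\epsilon\rangle/2}$ in the two possible orders gives
\[
\E e^{\|\Pi_A\epsilon\|^2/8}=\E e^{\langle\Pi_Ag,\epsilon\rangle/2}
\le\E e^{\|\Pi_Ag\|^2/4}=2^{\operatorname{rank}(\Pi_A)/2}\le 2^{(r+1)/2}\le n^2 .
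\]
By Markov's inequality, $\Prob[\|\Pi_A\epsilon\|>8\sqrt{\log n}\,]\le n^{-6}$.
Now sum over $A\in\mathcal A$.
\end{proof}

\noindent\textbf{Stage 2: An oracle inequality.} The next result says that
\laser{} attains the parametric rate, up to the logarithm in $\tau$, of any
window on which the signal is close to a polynomial.

\begin{proposition}\label{prop:oracle}
Suppose that $\mathcal E$ occurs. Let $i\in[n]$, $h\in\bkt{0,n-1}$ and
$J=\bkt{i\pm h}$. If a polynomial vector $\pi$ satisfies
$\|(\theta^*-\pi)_J\|\le2\tau$, then
\[
\big|\hat f(\tfrac in)-\pi_i\big|\le\frac{25\kappa_r\tau}{\sqrt{|J|}} .
\]
\end{proposition}

\begin{proof}
Put $z=y-\pi$. Since $\Pi_A\pi=\pi_A$ for every $A$, \eqref{eq:Q2} shows that
$T_z=T_y$. Moreover,
\begin{equation}\label{eq:small}
\|\Pi_Az\|\le\|(\theta^*-\pi)_J\|+\|\Pi_A\epsilon\|\le10\tau
\qquad\text{for all }A\in\mathcal A\text{ with }A\subset J.
\end{equation}
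By \eqref{eq:Q1} and \eqref{eq:small}, $T_z(J)^2\le200\tau^2\le\lambda^2$. So $h$
is good, and $J\subset\hat I:=\bkt{i\pm\hat h_i}$.

Let $q=(\Pi_{\hat I}z)_J$. Then $q\in S_J$ and $q_i=\hat f(\frac in)-\pi_i$.
Write \eqref{eq:Q2} for the pair $J\subset\hat I$ and keep only the coordinates
in $J$. As $\hat h_i$ is good, this gives
\begin{equation}\label{eq:compare}
\|\Pi_Jz-q\|\le\sqrt{Q(z;J,\hat I)}\le T_z(\hat I)\le15\tau .
\end{equation}
Together with \eqref{eq:small} for $A=J$, we get $\|q\|\le25\tau$. Finally,
$|q_i|\le\kappa_r\|q\|/\sqrt{|J|}$ by Lemma~\ref{lem:poly} below.
\end{proof}

\begin{proof}[Choosing the window and the proof of Theorem~\ref{thm:main}]
Work on $\mathcal E$, and take any $(i_0,s_0,r_0,\alpha_0)$ as in the theorem.
Let $s$ be the largest number in $(0,s_0]$ with
\[
nL^2s^{2\alpha+1}\le\tau^2 ,
\]
so that $s=s_0$ if $L=0$. Put $h=\lceil ns\rceil-1\in\bkt{0,n-1}$ and
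$J=\bkt{i_0\pm h}$. Then $h<ns\le h+1\le|J|$.

Let $\pi$ be the polynomial vector given by the Taylor polynomial of $f$ of order
$r_0$ at $i_0/n$. Then $\pi_{i_0}=\theta^*_{i_0}$. At the other points $j$ of
$J$, of which there are at most $2h$, Taylor's theorem gives
$|\theta^*_j-\pi_j|\le Ls^\alpha$. (For $r_0=0$ this is the definition of $L$,
and for $\alpha_0=\infty$ both sides vanish.) Hence
\[
\|(\theta^*-\pi)_J\|^2\le2hL^2s^{2\alpha}\le2\tau^2,
\]
and Proposition~\ref{prop:oracle} yields
\[
\big|\hat f(\tfrac{i_0}n)-f(\tfrac{i_0}n)\big|\le25\kappa_r\frac{\tau}{\sqrt{ns}} .
\]
If $s=s_0$, this is the second term of \eqref{eq:main}. Otherwise
$nL^2s^{2\alpha+1}=\tau^2$, so that
$\tau/\sqrt{ns}=L^{\frac1{2\alpha+1}}(\tau^2/n)^{\frac{\alpha}{2\alpha+1}}$, and
it is the first term. The event $\mathcal E$ does not depend on
$(i_0,s_0,r_0,\alpha_0)$, so Lemma~\ref{lem:noise} completes the proof.
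\end{proof}

\subsection{A property of polynomials}

\begin{lemma}\label{lem:poly}
If $J$ is an interval of $[n]$, $i\in J$ and $q\in S_J$, then
$|q_i|\le\kappa_r\|q\|/\sqrt{|J|}$.
\end{lemma}

\begin{proof}
One endpoint of $J$ is at distance at least $(|J|-1)/2$ from $i$, and by symmetry
we may assume that it is the right one. Then $i+u\in J$ for all integers
$0\le u<|J|/2$. Let $M$ be the set of integers $t$ with $0\le t<|J|/(2r+2)$, so
that $|M|\ge|J|/(2r+2)$. Differences of order $r+1$ annihilate polynomials of
degree at most $r$. Therefore
\[
q_i=\sum_{k=1}^{r+1}(-1)^{k+1}\binom{r+1}{k}\,q_{i+kt}
\qquad\text{for every }t\in M,
\]
including $t=0$. For each $k\ge1$, the indices $i+kt$ with $t\in M$ are distinct
points of $J$. Taking $\ell_2$-norms over $t\in M$ and using the triangle
inequality, we obtain $\sqrt{|M|}\,|q_i|\le2^{r+1}\|q\|$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

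\noindent\textbf{Stopping at the first bad bandwidth.} The pseudocode in
\cite[\S4.1]{CGM} increases $h$ until it meets a bad bandwidth and returns the
preceding one (we take this to be $n-1$ if all are good). The result can be
smaller than $\hat h_i$. Theorem~\ref{thm:main} holds for this rule with the same
constants. Indeed, the hypothesis of Proposition~\ref{prop:oracle} passes from
$h$ to every smaller bandwidth, so $0,\dots,h$ are all good. The returned
bandwidth is thus good and at least $h$, and the proof uses nothing else about
it.

\medskip
\noindent\textbf{Higher dimensions.} A multivariate theory is announced in
\cite{CGM}. For the most direct version, on a grid $[m]^d$ with $n=m^d$ points,
our argument carries over. Replace intervals by products of intervals, windows by
truncated cubes, and degree by total degree. There are still at most $n^2$ such
products, so Lemma~\ref{lem:noise} holds once $n^4\ge2^{\binom{r+d}{d}}$.
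Applying Lemma~\ref{lem:poly} in each coordinate in turn gives its analogue with
constant $\kappa_r^d$. The proof of Proposition~\ref{prop:oracle} then applies
word for word, with $\kappa_r^d$ in place of $\kappa_r$.

\end{document}
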